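# Near-Minimax Online Pricing for Networked Distributed Energy Resources with Drifting Scalar Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines, up to logarithmic factors, how well an operator can coordinate customer-owned resources when it posts one price per resource per slot and every response is carried out. Each resource has a scalar, exactly metered output and a private $\sigma$-strongly convex cost. Network limits enter through a known convex Lipschitz penalty. In normalized units, the response curves and the penalty change by at most $\Delta$ per slot, possibly in reaction to earlier prices. The operator knows $\sigma$ and $\Delta$. Over long horizons, the minimax time-average loss against the full-information dispatch of each slot is
$$\min\{\sigma^{-1/4}\Delta^{3/4},\ \Delta^{2/3}\},$$
up to powers of $\log(1/(\sigma\Delta))$. A deterministic algorithm attains this rate with no dependence on the size or conditioning of the network. The lower bound holds for randomized policies on a two-customer feeder whose line resistance is tuned to $\sigma$ and $\Delta$. By comparison, online dual ascent under its standard step-size rule can lose order $\min\{1,\sqrt{\Delta/\sigma}\}$. The exponent $3/4$ is shown to be unattainable when private costs couple active and reactive power.

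**Index Terms**—Active distribution networks, online optimization, incentives, virtual queues, minimax lower bounds.

## I. INTRODUCTION

An active distribution network must follow a power reference at its substation and keep its voltages within limits, using devices that it does not own. The operator cannot see the customers' costs, and conditions change too quickly for repeated bargaining. It therefore posts prices, lets the responses take effect, and corrects the prices in the next slot.

Feedback schemes of this kind are developed in [1]–[3]. Fan *et al.* [4] add air conditioners with time-coupling constraints by combining virtual queues [5] with online dual ascent, in an algorithm called LOOD. Their guarantee assumes that the optimal multipliers move slowly, although those multipliers depend on the queues and hence on the posted prices. It also deteriorates with the conditioning of the dual problem. This leaves open how much of the loss belongs to dual ascent and how much is unavoidable.

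Nearby results do not answer that question. Madden *et al.* [6] bound the tracking error of first-order methods from above and below, given the speed of the minimizer and the condition number. Bundle methods [7] and the algorithm of Dong *et al.* [8] exploit separable structure, but their problem is static and a query does not disturb the network. Pricing against drifting valuations [9], [10] charges for experiments, but concerns revenue without network coupling.

The contributions, for the model of Section II, are as follows.

(1) For scalar responses, a multiresolution inverse-response table (MIRT) algorithm attains the rate in the abstract. It needs no bound on the motion of the optimal prices or dispatch, and no smoothness of the costs.

(2) A lower bound matches this rate up to logarithms. It uses only substation tracking and one voltage limit.

(3) Four analytical cases delimit the result. Substation tracking alone costs at most $\Delta$, up to logarithms. Dual ascent with the step-size rule of [4] loses at least order $\sqrt\Delta$. No deterministic policy beats order $\sqrt\Delta$ in every slot. Coupled active and reactive costs force a loss of $\Delta^{2/3}$, up to logarithms, even when $\sigma=1$.

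Several ingredients have precedents. Local piecewise-linear models of separable costs appear in [11], and the contraction in Lemma 3 is a form of iterative refinement [12]. Multiscale search for Lipschitz responses appears in [13], treating time as a metric coordinate in [14], and periodic forgetting in [15]. The new steps are the count of physically executed experiments in Lemma 4 and the matching construction in Theorem 2.

Section II gives the model, Section III the algorithm, and Section IV the main theorems. Section V treats the four cases, and Section VI concludes. Proofs are in the appendices.

*Notations:* For weights $w_i>0$ summing to one, $\|x\|=\sum_i w_i|x_i|$. Projection onto $[-1,1]$ is written $\operatorname{clip}$, and $u_+=\max\{u,0\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

*Definitions:* Throughout, $0<\sigma\le1$ and $0<\Delta\le1/2$. A function $U$ is $\sigma$-strongly convex if $U(x)-\sigma|x|_2^2/2$ is convex. Set
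$$\rho(u)=\min\{\sigma^{-1/4}u^{3/4},\,u^{2/3}\},\qquad L=\log_2\frac{2}{\sigma\Delta}.\tag{1}$$

## II. SYSTEM MODELS

### A. Node Models

A *channel* is a scalar output with its own price. Examples are the total air-conditioning power at a node, or the active or reactive power of an inverter whose cost and limits separate in the two. Channel $i\in\{1,\dots,N\}$ has weight $w_i$, its share of the total rating.

At slot $t$ it has a private, closed, $\sigma$-strongly convex cost $U_i^t$ with nonempty domain in $[-1,1]$. Its response to a price $\lambda\in[-1,1]$ is
$$X_i^t(\lambda)=\arg\min_x\{U_i^t(x)-\lambda x\}.\tag{2}$$
The possible response curves are exactly the nondecreasing $(1/\sigma)$-Lipschitz maps into $[-1,1]$. They may have dead zones and saturations.

**Assumption 1:** $|X_i^{t+1}(\lambda)-X_i^t(\lambda)|\le\Delta$ for all $i$, $t$ and $\lambda\in[-1,1]$. The change may depend on the entire past.

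**Remark 1:** After the virtual-queue reformulation in [4], an air conditioner has a cost of the form $\sigma x^2/2+c^tx$ on a fixed interval. The coefficient $c^t$ is affine in the temperatures and the queue. Assumption 1 holds when $|c^{t+1}-c^t|\le\sigma\Delta$. This can be checked from thermal and power limits, whatever prices are posted.

### B. Network Model

Network limits are represented by a convex penalty $G^t:\mathbb R^N\to\mathbb R$, known to the operator at slot $t$. An example is a weighted sum of the violations of linearized voltage limits and of the substation tracking band.

**Assumption 2:** $|G^t(x)-G^t(x')|\le\|x-x'\|$ for all $x,x'$, and $|G^{t+1}-G^t|\le\Delta$ on $[-1,1]^N$.

The first condition says that the marginal penalty does not exceed the price cap. The number of constraints and the network matrices are otherwise unrestricted.

### C. Problem Formulation

At slot $t$ the operator posts $\lambda^t\in[-1,1]^N$. The outputs $x_i^t=X_i^t(\lambda_i^t)$ are then implemented and observed exactly. The loss is
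$$\ell^t=J^t(x^t)-\min_xJ^t(x),\qquad J^t(x)=\sum_iw_iU_i^t(x_i)+G^t(x).\tag{3}$$
The objective is to minimize $\bar\ell_T=T^{-1}\sum_{t\le T}\ell^t$.

Let $x^{*,t}$ minimize $J^t$. By Assumption 2 and the optimality conditions, there is $\lambda^*\in[-1,1]^N$ with
$$x_i^{*,t}=X_i^t(\lambda_i^*),\qquad(-w_i\lambda_i^*)_i\in\partial G^t(x^{*,t}).\tag{4}$$
Since $\lambda_i^t\in\partial U_i^t(x_i^t)$, every policy satisfies
$$0\le\ell^t\le2\|x^t-x^{*,t}\|\le4.\tag{5}$$

**Remark 2:** Suppose that $G^t/2$ is already an exact penalty for the network limits. Then the excess cost over the constrained optimum is at most $\ell^t$, and the violation $G^t(x^t)$ is at most $2\ell^t$. Violations in different slots cannot cancel.

When the costs contain virtual queues, $\ell^t$ is the error in minimizing the drift-plus-penalty objective at the realized state. Thus $\bar\ell_T$ plays the role of the term $NLY$ in [4, Theorem 3]. The separate Lyapunov term $B/V$ is not studied here.

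## III. MIRT ALGORITHM

### A. Extended Response Curves

To make every output level reachable, define for a *nominal price* $p\in\mathbb R$
$$\bar X_i^t(p)=X_i^t(\operatorname{clip}p)+p-\operatorname{clip}p.\tag{6}$$
The operator evaluates (6) by posting $\operatorname{clip}p$, which is what "posting $p$" means below. Define also
$$\bar U_i^t(y)=\max_p\Big\{py-\int_0^p\bar X_i^t\Big\},\qquad \bar J^t(y)=\sum_iw_i\bar U_i^t(y_i)+G^t(y),\tag{7}$$
and let $F^t=\bar J^t-\min\bar J^t$.

**Lemma 1:** Let $y\in[-1,1]^N$, and suppose that nominal prices $p\in[-7,7]^N$ are posted at slot $t$. Then
$$\tfrac\sigma2\sum_iw_i(y_i-x_i^{*,t})^2\le F^t(y)\le8,\tag{8a}$$
$$|F^{t+1}(y)-F^t(y)|\le8\Delta,\tag{8b}$$
$$\ell^t\le F^t(y)+8\|\bar X^t(p)-y\|.\tag{8c}$$

*Proof:* See Appendix A.

The operator therefore needs a good *plan* $y$, and prices whose responses stay close to it.

### B. Inverse-Response Table

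Choose an accuracy $\eta=2^{-n}$ and set
$$h_k=2^{-k}\ \ (0\le k\le n),\qquad m=\Big\lceil\log_2\frac{112}{\sigma\eta}\Big\rceil,\qquad\tau=\Big\lfloor\frac{\eta}{8\Delta}\Big\rfloor.\tag{9}$$
Call $\eta$ *admissible* if $n\ge2$ and $\tau\ge9(n+1)m$.

Time is divided into *epochs* of $\tau$ slots. For each $k$, the epochs are grouped into consecutive *$k$-frames* of $h_k/\eta$ epochs. Within a $k$-frame, every response curve changes by at most $h_k/8$.

Each channel has a table. Its entry $(k,z)$, for $z\in h_k\mathbb Z$, stores a nominal price whose response is approximately $z$. A plan $y_i$ requires the entries with
$$z\in Z_k(y_i)=\{z\in h_k\mathbb Z:|z-y_i|\le4h_k\},\tag{10}$$
at most nine per scale. Coarse entries are expensive to measure but last long, and they confine the search for finer entries.

The table also gives a cost model. Let $p_k^+$ and $p_k^-$ be the scale-$k$ prices stored for the levels in $(y_i+2h_k,y_i+3h_k]$ and $[y_i-3h_k,y_i-2h_k)$, respectively. For $0<s\le1$, put
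$$\pi_i(s)=\min_{k:h_k\ge s}p_k^+,\qquad\pi_i(-s)=\max_{k:h_k\ge s}p_k^-.\tag{11}$$
The model is $M_i(s)=\int_0^s\pi_i$ for $|s|\le1$.

### C. Online Algorithm

**MIRT Algorithm**

**Initialization:** Set $y=0$ and leave the tables empty.

**for** epochs $j=0,1,2,\dots$

**[P1]** For each $k$ whose frame begins now, delete all scale-$k$ entries.

**[P2]** For all channels in parallel, and for $k=0,\dots,n$ in order, create each missing entry $(k,z)$ in (10) as follows.

- If $k=0$, start with the price interval $[-7,7]$. Otherwise use the prices stored at scale $k-1$ for the lowest and highest levels of $Z_{k-1}(y_i)$.
- For $m$ slots, post the midpoint. It replaces the left endpoint if the extended response is at most $z$, and the right endpoint otherwise.
- Store the final left endpoint.

**[P3]** Once channel $i$ has finished [P2], post its scale-$n$ price for the level nearest $y_i$ until the epoch ends.

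**[P4]** At the last slot $t$ of the epoch, replace $y$ by a minimizer of
$$\sum_iw_iM_i(y_i'-y_i)+G^t(y')\quad\text{over }y'\in[-1,1]^N,\ \ |y'-y|_\infty\le1.\tag{12}$$

**end for**

Admissibility ensures that [P2] fits within an epoch. Problem (12) is convex, as shown in Appendix B. It is a linear program if $G^t$ is polyhedral.

## IV. PERFORMANCE ANALYSIS

Assumptions 1 and 2 are in force throughout. In the three lemmas, $\eta$ is admissible.

**Lemma 2:** If entry $(k,z)$ of channel $i$ stores $p$, then $|\bar X_i^t(p)-z|\le h_k/4$ until the entry is deleted. The posted nominal price satisfies $|\bar X_i^t(p)-y_i|\le9h_k$ while a scale-$k$ entry is being created, and $|\bar X_i^t(p)-y_i|\le\eta$ during [P3].

**Lemma 3:** From epoch $j_0=6(n+3)$ on, the current plan satisfies $F^t(y)\le41\eta$ in every slot.

**Lemma 4:** Fix a $k$-frame. Let $\nu_i$ count the scale-$k$ entries created for channel $i$ in its epochs $j\ge j_0$. Then
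$$\sum_iw_i\nu_i\le\bar\nu:=\min\{10\,\eta^{-1/2},\ 767\,(\sigma\eta)^{-1/3}\}.\tag{13}$$

*Proof:* See Appendix B for all three lemmas.

A scale-$k$ entry costs about $h_k$ to create and lasts about $h_k/\Delta$ slots. Ignoring logarithms, the loss is therefore $\eta+\Delta\bar\nu$. Balancing the two terms gives $\rho(\Delta)$.

**Theorem 1 (Upper bound):** Let $\eta$ be the smallest power of two that is at least $\rho(\Delta L^2)$. If it is admissible, MIRT satisfies
$$\bar\ell_T=O\big(L^{3/2}\rho(\Delta)\big)\qquad\text{for all }T\ge L/\Delta\tag{14}$$
on every trajectory. If it is not admissible, (14) holds for every policy.

*Proof:* See Appendix C.

**Remark 3:** Devices of any dimension with *known* strongly convex models can be added, such as inverters with circular capability limits and reported parameters. Minimize their cost plus the network penalty over their outputs, and call the result $G^t$. Suppose it satisfies Assumption 2. In each slot, price these devices to their optimal outputs given $y$. The proof of (8c) applies with those outputs held fixed, so (14) persists.

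**Theorem 2 (Lower bound):** For every $T$ and every randomized policy, there is an instance with
$$\mathbb E\,\bar\ell_T=\Omega\big(L^{-3/4}\rho(\Delta)\big).\tag{15}$$
The instance is fixed in advance and has two channels, with
$$G^t(x)=\tfrac14|x_1+x_2|+r\,(x_1-z_t)_+.\tag{16}$$
Here $r$ depends on $\sigma$ and $\Delta$. The policy may know the second channel's cost and all future penalties.

*Proof:* See Appendix D.

In (16), customer 2 is at the substation and customer 1 is behind a line with resistance proportional to $r$. The first term is the tracking error. The second is an upper voltage limit under a drifting substation voltage. That limit keeps moving customer 1 to parts of its curve whose measurements are stale, and the tracking term charges for the resulting errors.

**Theorem 3 (Main result):** Let $\mathcal L_T$ be the infimum over randomized policies of the worst-case value of $\mathbb E\,\bar\ell_T$. The worst case ranges over all $N$, weights, costs and penalties allowed in Section II. There are absolute constants $c,c'>0$ such that, for $T\ge L/\Delta$,
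$$c\,L^{-3/4}\le\frac{\mathcal L_T}{\min\{\sigma^{-1/4}\Delta^{3/4},\ \Delta^{2/3}\}}\le c'\,L^{3/2}.\tag{17}$$

*Proof:* Combine Theorems 1 and 2. ∎

## V. CASE STUDY

The cases below are analytical. No simulation is reported.

### A. Substation Tracking Alone

**Proposition 1:** Let $G^t(x)=|\sum_iw_ix_i-b^t|$, where $|b^t|\le1$ and $|b^{t+1}-b^t|\le\Delta$. A policy using one common price and only the total output achieves $\bar\ell_T=O(\Delta L^2)$ for $T\ge L/\Delta$.

*Proof:* See Appendix E.

For $\sigma=1$, adding one voltage limit thus changes the worst-case loss from at most about $\Delta$ to about $\Delta^{3/4}$. By Theorem 1, further constraints do not change the exponent again.

### B. Dual Ascent Benchmark

For one channel with $G^t(x)=|x-b^t|$, the LOOD update [4] takes the form
$$\mu_\pm^{t+1}=\big[(1-\varphi)\mu_\pm^t\pm\delta(x^t-b^t)\big]_+,\qquad p^{t+1}=(1-\phi)(\mu_-^{t+1}-\mu_+^{t+1})+\phi p^t.\tag{18}$$
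The variables start at zero, and $\operatorname{clip}p^t$ is posted. The step-size rule of [4, Theorem 2] implies $\delta\le\sigma$ in these units.

**Proposition 2:** There is an instance of Proposition 1 on which, for every $\delta\in(0,\sigma]$, $\varphi\in[0,1]$ and $\phi\in[0,1)$, update (18) has
$$\liminf_{T\to\infty}\bar\ell_T\ge\tfrac1{192}\min\{1,\sqrt{\Delta/\sigma}\}.$$

*Proof:* See Appendix E.

### C. Guarantees in Every Slot

The coarse experiments of MIRT are rare, but each can cause a violation of order one. Excursions above the average rate cannot be eliminated by any deterministic policy.

**Proposition 3:** Let $\Delta\le1/100$. For every deterministic policy, there is a one-channel instance of Proposition 1 with $\limsup_t\ell^t\ge\sqrt\Delta/40$.

*Proof:* See Appendix E.

### D. Coupled Active and Reactive Power

Now let each customer's output and price lie in $[-1,1]^2$, with a general private $\sigma$-strongly convex cost. Apply Assumption 1 to each coordinate, and use the $\ell_1$ norm of $x_i$ in $\|\cdot\|$.

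**Proposition 4:** Let $\sigma=1$. For every $T$ and every randomized policy, there is a fixed two-customer instance, with a convex penalty satisfying Assumption 2, on which $\mathbb E\,\bar\ell_T=\Omega((\Delta/L)^{2/3})$.

*Proof:* See Appendix D.

Hence Theorem 1 fails for general two-dimensional private costs.

## VI. CONCLUSION

For scalar responses with bounded drift, this paper has found the minimax time-average loss of online pricing up to logarithmic factors. The rate does not depend on the size of the network, and it is polynomially better than that of dual ascent under its standard step-size rule. The improvement comes from remembering each response curve at several resolutions and letting each resolution expire at its own rate.

The guarantee requires exact metering of each channel and known bounds $\sigma$ and $\Delta$, and it controls violations only on average. For private costs that couple active and reactive power, only a lower bound has been proved. The optimal exponent in that case remains open.

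## APPENDIX A: PROOF OF LEMMA 1

Indices are omitted where possible. The map $\bar X$ is nondecreasing, $(1/\sigma)$-Lipschitz and onto. By conjugacy, $\bar U$ is finite and $\sigma$-strongly convex, and $p\in\partial\bar U(y)$ exactly when $\bar X(p)=y$. Since $|p-\bar X(p)|\le2$,
$$|p|\le|y|+2\qquad\text{for }p\in\partial\bar U(y).\tag{19}$$

On $[-1,1]$, the integral in (7) differs from the conjugate of $U$ by a constant. Hence $\bar U-U$ is constant on $X([-1,1])$. By (4), $x^{*,t}$ also minimizes $\bar J^t$, and so $\ell^t=F^t(x^t)$.

Strong convexity gives the lower bound in (8a). The upper bound holds because $\bar J^t$ is $4$-Lipschitz on the cube.

For $|y|\le1$, the maximizers in (7) satisfy $|p|\le3$. Thus $|\bar U^{t+1}(y)-\bar U^t(y)|\le3\Delta$. Both $\bar J^t$ on the cube and its minimum therefore change by at most $4\Delta$, which proves (8b).

For (8c), write $x=X(\operatorname{clip}p)$ and $\bar x=\bar X(p)$. The subgradient inequality gives
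$$\bar U_i(\bar x_i)-\bar U_i(x_i)\ge(\operatorname{clip}p_i)(\bar x_i-x_i)=|\bar x_i-x_i|.$$
Since $G$ is $1$-Lipschitz, $\bar J(x)\le\bar J(\bar x)$. Also, $\bar U_i(\bar x_i)\le\bar U_i(y_i)+p_i(\bar x_i-y_i)$ with $|p_i|\le7$. Hence $\bar J(\bar x)\le\bar J(y)+8\|\bar x-y\|$. ∎

## APPENDIX B: PROOFS OF LEMMAS 2–4

*Lemma 2.* Use induction on the order in which entries are created. Write $y=y_i$, and consider a new entry $(k,z)$.

If $k=0$, the initial endpoints have extended responses in $[-7,-5]$ and $[5,7]$, while $|z|\le5$. If $k\ge1$, the extreme levels of $Z_{k-1}(y)$ lie on opposite sides of $y$, at distances between $6h_k$ and $8h_k$. By induction, their responses lie at distances between $5.5h_k$ and $8.5h_k$.

In both cases the initial responses bracket $z$. By monotonicity, every intermediate price has a response within $9h_k$ of $y$. All nominal prices stay in $[-7,7]$.

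Let $[p,p']$ be the final interval. At some slots $s,s'$ of the current epoch, $\bar X^s(p)\le z\le\bar X^{s'}(p')$. Moreover $(p'-p)/\sigma\le14\cdot2^{-m}/\sigma\le\eta/8$. At every slot $t$ of the same $k$-frame, therefore,
$$z-h_k/8-\eta/8\le\bar X^t(p)\le z+h_k/8.$$
This completes the induction. In [P3], the deviation from $y$ is at most $\eta/2+\eta/4$. ∎

*Lemma 3.* Fix the last slot $t$ of an epoch, and first consider one channel. By Lemma 2,
$$h_k<\bar X(p_k^+)-y<4h_k,\qquad h_k<y-\bar X(p_k^-)<4h_k.$$
In particular $p_k^-<p_{k'}^+$ for all $k,k'$. Hence $\pi$ is nondecreasing and $M$ is convex.

Let $0<s\le1$. Every price in the minimum defining $\pi(s)$ is a subgradient of $\bar U$ at a point beyond $y+s$. The smallest $h_k\ge s$ is at most $\max\{2s,\eta\}$. Writing $\bar U'$ for the right derivative, we obtain
$$\bar U'(y+s)\le\pi(s)\le\bar U'(y+8s+4\eta).$$
The mirror-image inequalities hold for negative $s$. By (19), $\bar U$ is $4$-Lipschitz on $[-2,2]$, and $4\eta\le1$. Integration now gives, for $|s|\le1$ and $|u|\le1$,
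$$\bar U(y+s)-\bar U(y)\le M(s),\qquad M\Big(\frac{u-y}8\Big)\le\frac{\bar U(u)-\bar U(y)}8+4\eta.\tag{20}$$

Compare the minimizer $y^+$ of (12) with the feasible point $y+(x^{*,t}-y)/8$. By (20) and convexity of $G^t$,
$$F^t(y^+)\le\tfrac78F^t(y)+4\eta.$$
Let $A_j$ be the largest value of $F^t$ at the current plan during epoch $j$. Since $8\Delta\tau\le\eta$, (8b) gives $A_{j+1}\le\frac78A_j+5\eta$. Thus $A_j\le40\eta+8(7/8)^j$. As $(7/8)^6<1/2$, this is at most $41\eta$ for $j\ge j_0$. ∎

*Lemma 4.* Put $h=h_k$. The frame has $h/\eta$ epochs, each creating at most nine scale-$k$ entries per channel. No entry is created twice, and at most $2/h+9\le11/h$ levels can occur. Hence
$$\nu_i\le\min\{9h/\eta,\ 11/h\}\le10\,\eta^{-1/2}.$$

For the second bound, let $t_0$ be the first slot of the frame, and put $x^*=x^{*,t_0}$. By Lemma 3 and (8b), each plan under consideration has $F^{t_0}(y)\le41\eta+h\le42h$. By (8a),
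$$\sum_iw_i(y_i-x_i^*)^2\le84h/\sigma.\tag{21}$$

Let $A=(\sigma\eta)^{-1/3}\ge1$. The epochs with $|y_i-x_i^*|\le Ah$ together create at most $2A+9$ entries for channel $i$. In any one epoch, the channels with $|y_i-x_i^*|>Ah$ have total weight at most $84/(\sigma A^2h)$, by (21). Therefore
$$\sum_iw_i\nu_i\le2A+9+9\cdot\frac h\eta\cdot\frac{84}{\sigma A^2h}=758A+9\le767A.\qquad∎$$

## APPENDIX C: PROOF OF THEOREM 1

Suppose that $\eta$ is admissible. By (5), the first $j_0$ epochs contribute at most $4j_0\tau$ to the total loss. For later epochs, apply (8c) and Lemmas 2–4. The plan and [P3] contribute at most $49\eta$ per slot. The scale-$k$ experiments contribute at most $72h_km\bar\nu$ per $k$-frame.

A $k$-frame has $h_k\tau/\eta\le1/(8\Delta)\le T$ slots. Hence at most $2T\eta/(h_k\tau)\le32T\Delta/h_k$ such frames meet the horizon. Summing over $k$ gives
$$\bar\ell_T\le\frac{4j_0\tau}T+49\eta+2304\,(n+1)m\Delta\bar\nu.\tag{22}$$

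Admissibility implies $\eta\ge\Delta$, so $n$, $m$ and $j_0$ are $O(L)$. Put $u=\Delta L^2$. For $T\ge L/\Delta$, (22) becomes
$$\bar\ell_T=O\big(\eta+u\min\{\eta^{-1/2},(\sigma\eta)^{-1/3}\}\big).$$
Since $\rho(u)\le\eta<2\rho(u)$, this is $O(\rho(u))$, whichever term attains the minimum in (1). Finally, $\rho(u)\le L^{3/2}\rho(\Delta)$.

If $u\le1$, then $u^{3/4}\le\eta\le2u^{2/3}$, and so $\eta/\Delta\ge u^{-1/4}L^2$. Thus $\eta$ is admissible whenever $u$ is below an absolute constant. Otherwise $\rho(u)=\Omega(1)$, and (14) follows from (5). ∎

## APPENDIX D: PROOFS OF THEOREM 2 AND PROPOSITION 4

It suffices to treat $\Delta$ below an absolute constant, because the class of instances grows with $\Delta$. Let $d\in\{1,2\}$ be the output dimension, and take $w_1=w_2=1/2$. The parameters $r\ge0$ and $h\in[\Delta,1/2]$, and a target path $z_t$, are chosen below.

**1) A random response.** Fix a smooth function $\psi$ supported in $(-1,1)^{d+1}$, with $\psi(\omega)=\omega_1$ on $[-\frac12,\frac12]^{d+1}$. Let $g$ range over $h,h/2,h/4,\dots$, ending at the first value that is at most $\Delta/2$. With independent uniform signs $\xi_{g,\kappa}$, define
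$$W(\omega)=a\sum_g\sum_{\kappa\in\mathbb Z^{d+1}}\xi_{g,\kappa}\,g^2\,\psi(\omega/g-\kappa),\qquad a=\frac{c_0}{\log_2(2/\Delta)}.\tag{23}$$
There are $O(\log(2/\Delta))$ scales, and at most eight terms per scale are active at any point. For a sufficiently small absolute constant $c_0$, every choice of signs satisfies
$$|W|=O(ah^2),\qquad|\nabla W|_\infty\le h,\qquad\|\nabla^2W\|_{\rm op}\le\tfrac12.\tag{24}$$

Customer 2 has cost $\sigma|x|_2^2$ on $[-1,1]^d$. For customer 1, put $v=(\lambda+r)/(2\sigma)$, with $r=0$ when $d=2$. Its cost $U_1^t$ is the restriction to $[-1,1]^d$ of the convex conjugate of
$$\lambda\mapsto\sigma|v|_2^2+2\sigma W(v,\Delta t).$$
By (24), this function is convex with a $(1/\sigma)$-Lipschitz gradient, so $U_1^t$ is $\sigma$-strongly convex. Conjugation does not increase uniform distances. Hence, on the cube,
$$U_1^t(x)=\sigma|x|_2^2-rx+O(\sigma ah^2).\tag{25}$$

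The unconstrained response is $\tilde x=v+\nabla_vW(v,\Delta t)$. For $d=1$, the actual response is $\operatorname{clip}\tilde x$. For $d=2$ and $\sigma=1$, it is $\tilde x$, which lies in the cube. Assumption 1 follows from (24).

**2) The cost of following a path.** Let $v_t$ correspond to the price posted to customer 1, and put $\omega_t=(v_t,\Delta t)$. Call slot $t$ *good* if $|v_t-z_t|_\infty\le2h$, and *bad* otherwise. In a bad slot, $|\tilde x^t-z_t|_\infty>h$. Suppose that the following two conditions hold.

(i) For some $\beta>0$, every slot satisfies
$$2\ell^t\ge\tfrac14\min\{|\tilde x^t+x_2^t|_\infty,h\}+\beta\,\mathbf 1[t\text{ is bad}]-O(\sigma ah^2).$$

(ii) For each $t$, at most $D$ slots $s$ satisfy both $\Delta|s-t|\le h$ and $|z_s-z_t|_\infty\le5h$.

We claim that, in expectation over the signs and the policy,
$$2\,\mathbb E\,\bar\ell_T\ge\min\Big\{\beta,\frac{ah}{64D}\Big\}-O(\sigma ah^2).\tag{26}$$

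To prove this, let $e_t=\min\{h,\min_{s<t}|\omega_t-\omega_s|_\infty\}$, with $e_1=h$. Note that $e_t\ge\Delta$. Condition on the policy's random seed and on the signs of all terms in (23) whose supports contain an earlier $\omega_s$. This determines $\omega_t$ and $x_2^t$. The remaining signs are still independent and uniform.

Choose a scale $g\in[e_t/4,e_t/2]$ and an index $\kappa$ with $|\omega_t/g-\kappa|_\infty\le1/2$. The support of this term lies within $3g/2<e_t$ of $\omega_t$, so its sign has not been revealed. The term adds $\pm ag$ to the first coordinate of $\tilde x^t+x_2^t$. For at least one of the two signs, that coordinate has magnitude at least $ag$. Since $ag\le h$,
$$\mathbb E\min\{|\tilde x^t+x_2^t|_\infty,h\}\ge\frac a8\,\mathbb E\,e_t.\tag{27}$$

If $s$ and $t$ are good and $|\omega_s-\omega_t|_\infty<h$, they satisfy both inequalities in (ii). Greedy selection therefore finds $K\ge\#\{\text{good slots}\}/D$ points $\omega_t$ that are pairwise at least $h$ apart.

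Join each $\omega_t$, $t\ge2$, to its nearest predecessor. In the metric $\min\{h,|\cdot|_\infty\}$, this spanning tree has length $\sum_{t\ge2}e_t$. A closed walk around the tree has twice that length and visits all $K$ points. Hence $\sum_te_t\ge Kh/2$, where $e_1=h$ covers the case $K=1$. Together with (i) and (27), this proves (26). By averaging, some fixed choice of signs also satisfies (26).

Both applications use the identity
$$|x_1|_2^2+|x_2|_2^2-2|z|_2^2=|x_1-z|_2^2+|x_2+z|_2^2+4\langle z,x_1-z\rangle-2\langle z,x_1+x_2\rangle.\tag{28}$$

**3) Proof of Theorem 2.** Replace $\sigma$ by $\max\{\sigma,(a\Delta)^{1/3}\}$. This only shrinks the class of instances, and it leaves $\rho(a\Delta)$ unchanged. Set
$$r=(a\Delta\sigma)^{1/4},\qquad R=\frac r{8\sigma}\le\frac18,\qquad h=rR.$$
For small $\Delta$, uniformly in $\sigma$, we have $r\le1/4$, $h\ge\Delta$ and $hr/\Delta=a/(8r)\ge1$.

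Let $z_t=z(\Delta t)$, where $z$ is a triangular wave between $0$ and $R$ with slopes $\pm1/r$. Then (16) satisfies Assumption 2.

Compare $x^t$ with the point $(z_t,-z_t)$. Use (25), (28), the bound $4\sigma R=r/2$, and the identity $2r(x-z)_+-rx=r|x-z|-rz$. These give
$$2\ell^t\ge\tfrac14|x_1^t+x_2^t|+\tfrac r2|x_1^t-z_t|-O(\sigma ah^2).$$
If $x_1^t=\tilde x^t$, this gives (i) with $\beta=rh/2$. Otherwise $|x_1^t|=1$, and the second term is at least $7r/16\ge3h$, which again gives (i).

Each monotone leg of $z$ has duration $rR=h$, so three legs cover the window in (ii). On each leg, at most $10hr/\Delta+1$ slots qualify. Thus (ii) holds with $D=33hr/\Delta$. The quantities in (26) are
$$\beta=\frac{a\Delta}{16r},\qquad\frac{ah}{64D}=\frac{a\Delta}{2112\,r},\qquad\sigma ah^2=\frac{ar}{64}\cdot\frac{a\Delta}r.$$
The last is negligible for small $\Delta$. The loss is therefore $\Omega(a\Delta/r)=\Omega(\rho(a\Delta))$. Returning to the original $\sigma$, we have $\rho(a\Delta)\ge a^{3/4}\rho(\Delta)$, which proves (15). ∎

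**4) Proof of Proposition 4.** The Hilbert curve $\gamma:[0,1]\to[0,1]^2$ preserves Lebesgue measure and satisfies $|\gamma(s)-\gamma(s')|_2^2\le20|s-s'|$. Both facts follow from its subdivision construction [16]. Extend it to $\mathbb R$ by reflection, and put $z=\gamma/16$ and $z_t=z(\Delta t)$. Define
$$H_t(x)=\sup_s\big\{2|z(s)|_2^2-4\langle z(s),x\rangle-|s-\Delta t|\big\},$$
$$G^t(x)=\tfrac14|x_1+x_2|_1+\tfrac12H_t(x_1).$$
The function $H_t$ is convex, has coordinate slopes of magnitude at most $1/4$, and changes by at most $\Delta$ per slot. Hence Assumption 2 holds.

Since $2|z(s)-z_t|_2^2\le|s-\Delta t|$, the supremum at $x=z_t$ is attained at $s=\Delta t$. Thus $-4z_t\in\partial H_t(z_t)$. By (25) and (28),
$$2\ell^t\ge\tfrac14|x_1^t+x_2^t|_1+|x_1^t-z_t|_2^2-O(ah^2).$$
So (i) holds with $\beta=h^2$.

Take $h=(a\Delta)^{1/3}$, which exceeds $\sqrt\Delta$ for small $\Delta$. If slot $s$ qualifies in (ii), then $z$ maps $[\Delta s,\Delta(s+1)]$ into the square of side $12h$ centered at $z_t$. These intervals have disjoint interiors and lie within two traversals of $\gamma$. Measure preservation gives (ii) with $D=2(192h)^2/\Delta$.

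Now (26) yields $\Omega(h^2)-O(ah^2)$. For small $\Delta$, this is $\Omega((\Delta/L)^{2/3})$. ∎

## APPENDIX E: PROOFS OF PROPOSITIONS 1–3

*Proposition 1.* Run [P1]–[P3] on the single curve $X=\sum_iw_iX_i$, setting $y=b^t$ at the start of each epoch. The prices in (4) are common to all channels, so the differences $x_i^t-x_i^{*,t}$ share a sign.

The implemented and optimal totals are the projections of $\bar X^t(p)$ and $b^t$ onto $[X^t(-1),X^t(1)]$. By (5),
$$\ell^t\le2|\bar X^t(p)-b^t|\le2|\bar X^t(p)-y|+\eta/4.$$
Within a $k$-frame, $y$ moves by at most $h_k/8$, so at most ten scale-$k$ entries are created. Lemma 2 and the frame count of Appendix C give $\bar\ell_T=O(\eta+nm\Delta)$.

Take $\eta$ of order $\Delta L^2$, with a constant large enough for admissibility. If this exceeds $1/4$, use (5) instead. ∎

*Proposition 2.* Let $\varepsilon=\min\{1,\sqrt{\Delta/\sigma}\}$. Take the fixed curve $X(\lambda)=\varepsilon\lambda$ on $[-3/4,3/4]$, continued with slope $1/\sigma$ and clipped to $[-1,1]$. Let $b^t$ be a triangular wave between $\pm\varepsilon/2$, with legs of $H=4\lceil\varepsilon/\Delta\rceil\le8\varepsilon/\Delta$ slots. The optimal price has magnitude at most $1/2$, so $\ell^t\ge|x^t-b^t|/2$.

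Let $S=\sum_t|x^t-b^t|$ over the first $K$ legs. The total increase of the two multipliers is at most $\delta S$, and their total decrease is no larger. Filtering and clipping do not increase total variation. The posted price therefore has total variation at most $2\sigma S$.

Each leg has at least $H/4$ slots with $b^t\ge\varepsilon/4$ and at least $H/4$ with $b^t\le-\varepsilon/4$. Either the price is above $1/8$ and below $-1/8$ at different slots of the leg, or the leg contributes at least $\varepsilon H/32$ to $S$. Hence $K\le8\sigma S+32S/(\varepsilon H)$, and
$$\frac S{KH}\ge\frac1{8\sigma H+32/\varepsilon}\ge\frac\varepsilon{96}.\qquad∎$$

*Proposition 3.* Use the curves $X_\theta(\lambda)=\min\{\lambda,0\}+(\lambda-\theta)_+$, with $\theta\in[1/4,1/2]$, and references $|b^t|\le1/4$. An optimal price has magnitude at most $3/4$, so $\ell^t\ge|x^t-b^t|/4$.

The instance consists of cycles. First hold $b^t=-1/4$ for $\lceil1/\Delta\rceil$ slots while $\theta$ slides to a new value. Then raise $b^t$ to $1/4$ at rate $\Delta$, and lower it again. Put $e=\sqrt\Delta/10\ge\Delta$. Given the history before a cycle, suppose that $|x^t-b^t|\le e$ throughout the cycle for every new value of $\theta$.

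Consider the run with $\theta=1/2$. The price is negative while $b^t<-e$, and it exceeds $1/2$ at the first slot with $b^t>e$. This transition takes at most $2e/\Delta+2$ slots. The running maximum of the cycle's prices, projected onto $[1/4,1/2]$, must therefore jump at one of these slots from some value $\theta'$ by at least $\Delta/(8(e+\Delta))$.

Now choose $\theta=\theta'$ instead. All observations before that slot are unchanged, so the same price is posted. The response is at least $\Delta/(8(e+\Delta))$, whereas $b^t\le e+\Delta$. Consequently
$$\Delta\le8(e+\Delta)(2e+\Delta)\le48e^2<\Delta,$$
a contradiction. Some choice of $\theta$ thus forces $\ell^t>e/4$ in each cycle. ∎
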